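# How fast can a specialized on-line student learn from its own teacher?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An on-line algorithm tailored to a diluted perceptron teacher does far better than the $1/\alpha$ learning curve of the typical case. We determine how far this gain extends. We consider uniform binary inputs, teachers with a fixed square-summable sequence of weights, and students made of finitely many vectors trained by modulated Hebbian rules. The network size tends to infinity before the number $\alpha$ of examples per weight. In this setting there is a gap. If the label depends on finitely many bits, the best generalization error is $\exp[-\Theta(e^{\alpha})]$. Otherwise no student has error $o(\alpha^{-3/2}/\ln\alpha)$. The exponent $3/2$ is sharp: we exhibit a teacher whose optimal learning curve is $\Theta(\alpha^{-3/2})$, attained by a single perceptron. We also construct a teacher that is less sensitive to input flips than the majority of three bits, but for which no student has error $o(1/\alpha)$.

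## I. Introduction

On-line learning in the perceptron is one of the few problems in neural network theory for which the best algorithm can be written down [1]. A student with $N$ weights sees each of $\alpha N$ random examples once. It moves along the example by an amount that depends on the label and on its own post-synaptic field. For a typical teacher, whose weights are spread over all the inputs, the best such rule gives a generalization error $e_g\simeq0.88/\alpha$ [2].

Neirotti [3] studied the opposite situation, in which the teacher $\mathbf B^{(m)}$ takes the majority of $m\ll N$ bits. He ordered these teachers by Franco's hardness measure [4] and derived the optimal algorithm for each $m$. He found that it generally leaves a residual error on another member of the family. On its own teacher, however, the specialized student is very fast: the equations of [3] give $dR^2/d\alpha\simeq1-R^2$ for the teacher-student overlap $R$. A later article generalizes the typical-case algorithm to specific teachers and reports that it outperforms the original [5].

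Here we ask how much specialization can gain when the teacher is not diluted. For teachers with fixed square-summable weights, we show that dependence on infinitely many bits, however weak, limits the learning exponent to $3/2$, and that this exponent is attained. We also show that Franco's measure does not order these teachers by their optimal learning curves.

Several earlier results are related. Very fast decay is known for students that clip their individual weights [6], an operation outside the class considered in [3] and here. A $1/\alpha$ lower bound on the excess logistic risk holds for rotation-invariant algorithms with sparse teachers, Gaussian inputs and noisy labels [7]. With binary inputs, sparse teachers can invalidate the Gaussian theory of gradient descent [8]. Nonlinear Hebbian rules are known to detect non-Gaussian directions without labels [9], slowly when the initial overlap is small [10], and a lower-order signal can shorten this search [11]. Our algorithm uses these last ideas. We know of no earlier determination of the gap or of its exponent.

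The inputs $S_1,S_2,\dots$ are independent uniform signs. A *teacher* is a fixed $\mathbf B\in\ell^2$ with $\mathbf B\cdot\mathbf S\neq0$ almost surely, and its label is $y=\mathrm{sgn}(\mathbf B\cdot\mathbf S)$. The network of size $N$ uses the first $N$ entries. We call the teacher *diluted* if $y$ is almost surely a function of finitely many bits; the weights need not be equal. Franco's distance sensitivity $\mathfrak d(p)$ becomes, for $N\to\infty$, the probability that $y$ changes when each bit is flipped independently with probability $p$. For the majority teachers and $0<p<\frac12$ it increases with $m$ [3,12], starting from

$$\mathfrak d^{(1)}(p)=p,\qquad \mathfrak d^{(3)}(p)=p+\tfrac12p(1-p)(1-2p).$$

We allow the student any fixed number $K$ of synaptic vectors, updated by

$$\mathbf J^a_{\rm new}=\mathbf J^a_{\rm old}+F^a(h,y,\alpha)\frac{\mathbf S}{\sqrt N},\qquad h^a=\frac{\mathbf J^a\cdot\mathbf S}{\sqrt N},\qquad a=1,\dots,K.\tag{1}$$

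The algorithm $F$ may be tailored to the teacher in any way. It cannot use the positions or signs of the teacher's weights, because (1) commutes with permutations and sign changes of the inputs.

For $N\to\infty$ the fields take the form $h=U\mathbf S+\zeta$. Here $U$ has $K$ rows in $\ell^2$, and $\zeta$ is an independent centered Gaussian vector with covariance $\Sigma$. With a dot for $d/d\alpha$, the equations of motion are

$$\dot U=\langle F\mathbf S^{\mathsf T}\rangle,\qquad \dot\Sigma=\langle F\zeta^{\mathsf T}+\zeta F^{\mathsf T}+FF^{\mathsf T}\rangle.\tag{2}$$

We call $F$ *regular* if, on bounded time intervals, it is bounded together with its first three $h$-derivatives and is piecewise continuous in $\alpha$ in the supremum norm. Appendix D derives (2) from (1) for regular $F$ and independent random initial weights $\pm1$, which give $U(0)=0$ and $\Sigma(0)=\mathbb 1$.

Our lower bounds hold for a wider class. A *student* is any locally absolutely continuous solution of (2) on $\alpha>0$, with measurable $F$ and $\langle|F|^2\rangle<\infty$, that starts without information. By this we mean that $\Sigma>0$ for $\alpha>0$ and $\mathrm{tr}(U^{\mathsf T}\Sigma^{-1}U)\to0$ as $\alpha\to0$. Its prediction may be any function of $h$ and $\alpha$. This includes the algorithms of [3], since the overlap and the norm are functions of $\alpha$ along a solution. Our upper bounds use only *regular perceptrons*, which have $K=1$, a regular $F$, the random start above and the prediction $\mathrm{sgn}\,h$.

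Throughout, $e_g(\alpha)$ is the probability of a wrong prediction. The expression $\arccos(R)/\pi$ used in [3] gives this probability for Gaussian fields, but not for our teachers, whose labels need not even determine the direction of $\mathbf B$.

## II. Analytical results

We first measure what the student knows about a given group of inputs. Let $P_T$ be the projector on a closed subspace $T\subseteq\ell^2$, and define

$$V=\Sigma^{-1/2}UP_T,\qquad s=\mathrm{tr}\,VV^{\mathsf T},\qquad Z=\Sigma^{-1/2}\zeta .$$

The signal-to-noise ratio $s$ vanishes as $\alpha\to0$. Let $L$ be the row space of $V$, of dimension at most $K$, and put

$$G=V^{\mathsf T}\Sigma^{-1/2}F\in L,\qquad \Xi=P_L\mathbf S-V^{\mathsf T}Z\in L.$$

Differentiating $s=\mathrm{tr}(\Sigma^{-1}UP_TU^{\mathsf T})$ with (2) gives $\dot s=2\langle G\cdot\Xi\rangle-\langle|G|^2\rangle$. Since $G$ is a function of $(h,y)$, we can complete the square as in the variational method of [2]:

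$$\dot s\le\big\langle\,|\mathbb E[\Xi\mid h,y]|^2\big\rangle .\tag{3}$$

The first consequence is that the exponential rate implicit in [3] cannot be improved. It is also available for every diluted teacher. Let $\mathcal H(x)=\int_x^\infty e^{-t^2/2}dt/\sqrt{2\pi}$.

**Theorem 1.** *For every teacher and every student with $K$ vectors,*

$$e_g(\alpha)\ge\mathcal H\big(\sqrt{K(e^\alpha-1)}\big).$$

*For every diluted teacher there are a constant $c_{\mathbf B}>0$ and a regular perceptron with $e_g(\alpha)\le2\exp(-c_{\mathbf B}e^\alpha)$.*

*Proof.* Take $T=\ell^2$. By (3), $\dot s\le\langle|\Xi|^2\rangle\le K+s$, so $s\le K(e^\alpha-1)$. The inputs $\mathbf S$ and $-\mathbf S$ have opposite labels. Even if told the unordered pair $\{\mathbf S,-\mathbf S\}$, the student must distinguish two Gaussians with means $\pm V\mathbf S$ and unit covariance. Hence $e_g\ge\langle\mathcal H(|V\mathbf S|)\rangle\ge\mathcal H(\sqrt s)$, by convexity of $t\mapsto\mathcal H(\sqrt t)$. The algorithm is given in Appendix B. ∎

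Now suppose that the first $k$ bits are revealed, and define

$$\nu_k=\min_{\pm}\mathbb P(y=\pm1\mid S_1,\dots,S_k),\qquad \epsilon_k=\langle\nu_k\rangle,\qquad \Lambda_k=\langle\nu_k\ln(1/\nu_k)\rangle .$$

Thus $\epsilon_k$ is the smallest error possible from these bits alone. Let $T$ be spanned by the coordinates $i>k$. Let $V_i$ be the columns of $V$ and $\lambda_i=|V_i|^2$, so that $s=\sum_{i>k}\lambda_i$. In Appendix C we prove, with an absolute constant $C_0$, that

$$\dot s\le C_0\Big(K\Lambda_k+\sum_{i>k}\lambda_i^3\Big)\qquad\text{if }s\le1,\tag{4}$$

$$e_g\ge\epsilon_k/4\qquad\text{if }s\le\tfrac13.\tag{5}$$

The first term of (4) is the information supplied by the labels. The second needs no labels and comes from the non-Gaussian character of binary inputs. Their competition produces the gap. Below, $c$ and $C$ denote positive absolute constants.

**Theorem 2.** *If the teacher is not diluted, every student with $K$ vectors satisfies*

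$$\limsup_{\alpha\to\infty}\ \alpha^{3/2}(\ln\alpha)\,e_g(\alpha)\ \ge\ c/K .$$

*Proof.* Since the teacher is not diluted, $\epsilon_k>0$ and $\Lambda_k>0$ for all $k$. Martingale convergence gives $\epsilon_k\to0$, and concavity gives $\Lambda_k\le\epsilon_k\ln(1/\epsilon_k)$.

Take $k$ so large that $K\Lambda_k\le1/27$. As long as $s\le(K\Lambda_k)^{1/3}$, we have $\sum\lambda_i^3\le s^3\le K\Lambda_k$, so (4) gives $\dot s\le2C_0K\Lambda_k$. By (5),

$$e_g(\alpha)\ge\frac{\epsilon_k}4\qquad\text{for all }\alpha\le\frac{(K\Lambda_k)^{-2/3}}{2C_0}.\tag{6}$$

Apply this at $\alpha_k=[K\epsilon_k\ln(1/\epsilon_k)]^{-2/3}/(2C_0)$. These times tend to infinity, and $\ln\alpha_k\sim\frac23\ln(1/\epsilon_k)$. The claim follows. ∎

In particular, a teacher that can be learned with error $O(\alpha^{-\beta})$ for some $\beta>3/2$ can be learned doubly exponentially fast.

To see that $3/2$ is the true boundary, consider the *pair teacher*

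$$B_{2j-1}=B_{2j}=3^{-j},\qquad j=1,2,\dots\tag{7}$$

Call a pair *tied* if its two bits differ. The label is the common value of the first pair that is not tied. The event $\mathcal T_k$ that the first $k$ pairs are tied has probability $2^{-k}$.

**Theorem 3.** *For the pair teacher, every student with $K$ vectors has $e_g(\alpha)\ge(c/K)\,\alpha^{-3/2}$ for all large $\alpha$. There is a regular perceptron with $e_g(\alpha)\le C\alpha^{-3/2}$ for all $\alpha>0$.*

*Proof.* Here $\nu_{2k}$ equals $\frac12$ on $\mathcal T_k$ and zero elsewhere, so $\epsilon_{2k}=2^{-k-1}$ and $\Lambda_{2k}\le2^{-k}$. Given a large $\alpha$, take the least $k$ with $(K2^{-k})^{-2/3}\ge2C_0\alpha$. Then (6) gives

$$e_g\ge2^{-k-3}\ge\frac{(2C_0\alpha)^{-3/2}}{16K}.$$

The algorithm is constructed in Appendix B. ∎

The algorithm learns one pair at a time. Once $k$ pairs are known, only a fraction $q=2^{-k}$ of the labels is informative, and a Hebb rule on these examples would need a time of order $1/q$. The student runs that rule only until $s$ is of order $q^{1/3}$, which takes a time of order $q^{-2/3}$. It then *ignores the labels* and amplifies this seed using all the examples, in a time of the same order. The weights already learned are kept on a lattice, so that a periodic $F$ does not see them.

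Finally we turn to the hardness measure.

**Theorem 4.** *For every $\kappa>0$ there is a teacher with*

$$\mathfrak d(p)\le p+\kappa\,p(1-p)(1-2p),\qquad0\le p\le\tfrac12,\tag{8}$$

*for which every student with $K$ vectors has $\limsup_{\alpha\to\infty}\alpha\,e_g(\alpha)\ge c/K$.*

For $\kappa<\frac12$, Franco's measure ranks this teacher as easier than every $\mathbf B^{(m)}$ with $m\ge3$, at every $0<p<\frac12$.

*Proof.* Block $0$ consists of one bit of weight $n\ge2$ and $n$ bits of weight $1$. It is tied, meaning that its field vanishes, with probability $q_0=2^{-n}$. For $j\ge1$, block $j$ has $m_j$ bits of equal weight $\beta_j>0$, where $m_j$ is the least even integer with $m_j\ge q_{j-1}^{-1/2}$. The probability that blocks $0,\dots,j$ are all tied is

$$q_j=q_{j-1}2^{-m_j}\binom{m_j}{m_j/2}.$$

Choose the weights so that $\sum_{i>j}m_i\beta_i<2\beta_j$ for all $j\ge0$, with $\beta_0=1$. The label is then decided by the first block that is not tied. Appendix A proves (8) for large $n$.

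We claim that two bits $i,i'$ of equal weight have equal columns in $U$. Apply (3) with $T$ spanned by $e=(e_i-e_{i'})/\sqrt2$, and write $d=e\cdot\mathbf S$ and $w=Ve$, so that $s=|w|^2$. Reveal $h$, the sum $S_i+S_{i'}$ and all the other bits. These determine $y$. The conditional mean of $d$ is either $0$ or $\sqrt2\tanh[\sqrt2(sd+w\cdot Z)]$, so its mean square is at most $4(s^2+s)$. Since $\langle(w\cdot Z)^2\rangle=s$, we get $\dot s\le18s$ for $s\le1$. As $s\to0$ at $\alpha=0$, it vanishes identically, which proves the claim.

Now let $k$ be the last index of block $j-1$ and return to (4). We have $\epsilon_k=q_{j-1}/2$ and $\Lambda_k\le q_{j-1}$. All the remaining blocks have at least $m_j$ bits, so the claim gives $\lambda_i\le s/m_j$. For $s\le1$ it follows that $\sum\lambda_i^3\le m_j^{-2}\le q_{j-1}$, and hence $\dot s\le2C_0Kq_{j-1}$. By (5), $e_g\ge q_{j-1}/8$ at $\alpha=1/(6C_0Kq_{j-1})$. Let $j\to\infty$. ∎

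## III. Conclusions

Among teachers with fixed square-summable weights, the exponential gain from specialization found in [3] belongs exactly to the diluted ones. For all the others, modulated Hebbian learning has exponent at most $3/2$, whatever the algorithm and for any fixed number of vectors. The pair teacher attains this exponent. Other teachers do not allow an error $o(1/\alpha)$, even though their sensitivity is arbitrarily close to that of a single bit.

These statements concern the limit $N\to\infty$ taken before $\alpha\to\infty$. They do not cover algorithms that store examples or treat individual coordinates differently. The constants in Appendix B are very large, so the construction settles the exponent without providing a practical algorithm. We do not know whether the logarithm in Theorem 2 is needed for some teacher, or whether every exponent between $1$ and $3/2$ occurs.

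## Appendix A: Distance sensitivity

The influence of a bit is the probability that flipping it changes $y$. Let $I$ be the sum of the influences, let $\hat y_A$ be the coefficient of $\prod_{i\in A}S_i$ in $y$, and put $\rho=1-2p$. We use the standard identities [12]

$$\sum_A\hat y_A^2=1,\qquad I=\sum_A|A|\,\hat y_A^2,\qquad1-2\mathfrak d(p)=\sum_A\rho^{|A|}\hat y_A^2 .$$

Since $y$ is odd, only the sizes $|A|=2j+1$ occur. The inequality $\rho^{2j}\ge1-j(1-\rho^2)$ then gives

$$\mathfrak d(p)\le p+(I-1)\,p(1-p)(1-2p).$$

It remains to show that $I\le1+\kappa$ for the teacher of Theorem 4 with large $n$.

The bit of weight $n$ has influence at most $1$. Flipping any other bit, in block $j$ say, can change $y$ only if the earlier blocks are tied and block $j$ is tied before or after the flip. This has probability $2q_j$, and $y$ then changes with probability $\frac12$. So the influence is $q_j$.

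For $j\ge1$ we have $q_j\le q_{j-1}\min(\frac12,m_j^{-1/2})$ and $m_j\le2q_{j-1}^{-1/2}$. Therefore

$$I\le1+nq_0+\sqrt2\sum_{j\ge1}q_{j-1}^{3/4}\le1+n2^{-n}+4\cdot2^{-3n/4},$$

which proves (8) for large $n$.

## Appendix B: Learning algorithms

Here $K=1$, and we write $\mathbf u$ for the single row of $U$. A *frame* is a pair $(\mathbf a,\ell)$, where $\ell>0$ and $\mathbf a$ has finitely many nonzero entries, all in $2\pi\ell\mathbb Z$. In a frame we write

$$\mathbf u=\mathbf a+\ell\boldsymbol\theta,\qquad\Sigma=\ell^2v,\qquad F=\ell f,\qquad D=|\boldsymbol\theta|^2+v.$$

Then $h=\mathbf a\cdot\mathbf S+\ell r$ with $r=\boldsymbol\theta\cdot\mathbf S+\sqrt v\,Z$, and

$$\dot{\boldsymbol\theta}=\langle f\mathbf S\rangle,\qquad\dot v=2\sqrt v\langle fZ\rangle+\langle f^2\rangle,\qquad\mathbb P(|r|\ge t)\le2e^{-t^2/(2D)}.\tag{B1}$$

For integer $j$ we have $\sin jr=\sin(jh/\ell)$, so the student can evaluate this function. Independence gives the exact formulas

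$$\langle S_i\sin jr\rangle=\Pi_j\tan j\theta_i,\qquad\sqrt v\langle Z\sin jr\rangle=jv\Pi_j,\qquad\Pi_j=e^{-j^2v/2}\prod_i\cos j\theta_i.\tag{B2}$$

If all $|j\theta_i|\le1$, then $\Pi_j\ge e^{-j^2D}$, because $\cos t\ge e^{-t^2}$ on $[-1,1]$. The coefficients $\Pi_j$ and the switching times used below are evaluated on the deterministic solution. They are therefore fixed in advance, and the resulting algorithms are regular.

**Lemma (locking).** *Suppose that at some time all $|\theta_i|\le1$ and $D\le D_0$. Under $f=-\Pi_1\sin r$, each $|\theta_i|$ and $D$ are non-increasing. After a further time $t$ we have $D\le C(D_0)e^{-t}$, where $C(D_0)$ depends only on $D_0$.*

*Proof.* By (B1) and (B2), $\dot\theta_i=-\Pi_1^2\tan\theta_i$ and $\dot v\le\Pi_1^2(D-2v)$, where we used $\langle\sin^2r\rangle\le D$. Thus

$$\dot D\le-\Pi_1^2D\le-e^{-2D}D.$$

This first gives $\int_0^\infty D\,dt\le D_0e^{2D_0}$. Then $\dot D\le-(1-2D)D$ gives the claim with $C(D_0)=D_0\exp(2D_0e^{2D_0})$. ∎

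### Diluted teachers

Suppose that $y$ depends only on the first $m$ bits. Then

$$y\sum_{i\le m}B_iS_i=\mathbb E\big[\,|\mathbf B\cdot\mathbf S|\ \big|\ S_1,\dots,S_m\big]>0.$$

We may therefore assume that $\mathbf B$ is a unit vector supported on these bits, with $y\,\mathbf B\cdot\mathbf S\ge b>0$. By uniqueness of solutions, $u_i$ remains zero for $i>m$.

We begin with the perceptron convergence argument [13]. Take $F=y\,g(yh)$, where $g$ is smooth, $0\le g\le1$, $g=1$ on $(-\infty,0]$ and $g=0$ on $[1,\infty)$. Put $A=\int_0^\alpha\langle g\rangle$ and $Q=|\mathbf u|^2+\Sigma$. Equation (2) gives $\mathbf B\cdot\mathbf u\ge bA$ and $\dot Q=\langle2Fh+F^2\rangle\le3\langle g\rangle$. Hence $b^2A^2\le1+3A$, and $A$ is bounded.

At some time, therefore, $\mathbb P(yh\le0)\le\langle g\rangle<2^{-m-1}$. At that time $\gamma=\min_{\mathbf S}y\,\mathbf u\cdot\mathbf S$ is positive, since a configuration with $y\,\mathbf u\cdot\mathbf S\le0$ would contribute at least $2^{-m-1}$ to this probability.

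By Dirichlet's simultaneous approximation theorem, there are arbitrarily small $\ell$ for which every $u_i/\ell$ is within $1$ of $2\pi\mathbb Z$. Choose one with $m\ell\le\gamma/2$, and let $\mathbf a$ be the nearest lattice point. Then $y\,\mathbf a\cdot\mathbf S\ge\gamma/2$. From now on use the locking rule in this frame. By (B1) and the lemma,

$$e_g\le2\exp[-\gamma^2/(8\ell^2D)]\le2\exp(-c_{\mathbf B}e^\alpha).$$

Decreasing $c_{\mathbf B}$ covers the initial time interval. This completes the proof of Theorem 1.

### The pair teacher

The algorithm runs in stages $k=0,1,\dots$. Put

$$\delta_k=2^{-k/6}/100,\qquad M_k=\lceil1/\delta_k\rceil,\qquad\gamma_{k+1}=\frac{\gamma_k}{16M_k},\qquad\ell_k=\frac{\gamma_k}{2\pi M_k},$$

$$\mathbf a_k=(\gamma_1,\gamma_1,\dots,\gamma_k,\gamma_k,0,0,\dots).$$

Then $(\mathbf a_k,\ell_k)$ is a frame. On $\mathcal T_k$ we have $\mathbf a_k\cdot\mathbf S=0$, and outside it $y\,\mathbf a_k\cdot\mathbf S\ge\gamma_k$. By symmetry and uniqueness, the two entries of $\mathbf u$ in each pair are always equal.

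Stage $k$ starts with $D\le\delta_k^4$ in the frame $(\mathbf a_k,\ell_k)$. For $k=0$ this holds if $\gamma_0$ is chosen large enough. Write $\delta=\delta_k$ and $q=2^{-k}\ge\delta^6$. Whenever $D\le4$ in this frame, (B1) gives

$$\mathbb P(\ell_k|r|\ge\gamma_k/3)\le2e^{-M_k^2/2}\le\delta^{14}\le(q\delta)^2,\qquad\text{and hence }e_g\le2q.\tag{B3}$$

In the first two steps we make the estimates assuming $D\le4$. They keep $D$ below $3.5$, so by continuity the assumption holds throughout.

*Step 1: seeding.* Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $[-\frac13,\frac13]$ and $\chi=0$ outside $[-\frac23,\frac23]$. For a time $\delta^2/q$, use

$$f=\delta^{-1}\,y\,\chi(h/\gamma_k).$$

By (B3), $\chi(h/\gamma_k)$ equals $\mathbf 1_{\mathcal T_k}$ except with probability at most $(q\delta)^2$. Moreover $\langle y\mathbf 1_{\mathcal T_k}Z\rangle=0$ and $\langle y\mathbf 1_{\mathcal T_k}\mathbf S\rangle=q\,\mathbf c$, where

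$$\mathbf c=(\underbrace{0,\dots,0}_{2k},\tfrac12,\tfrac12,\tfrac14,\tfrac14,\dots).$$

The Bessel and Cauchy–Schwarz inequalities give

$$|\dot{\boldsymbol\theta}-q\,\mathbf c/\delta|\le q,\qquad\dot v\le4q+q/\delta^2+q^2.$$

Hence $v\le2$ and $|\boldsymbol\theta|\le2\delta$ during the step. At its end, $|\boldsymbol\theta-\delta\mathbf c|\le2\delta^2\le0.02\,\delta$.

Let $\theta_*$ be the common entry of pair $k+1$. At the end of the step, $0.48\,\delta\le\theta_*\le0.52\,\delta$. Every other entry satisfies $|\theta_i|\le0.27\,\delta\le0.6\,\theta_*$, and together these entries have norm at most $\delta/2$.

*Step 2: amplification.* Until $\theta_*=\pi/8$, use the label-free rule

$$f=\eta\Big(\frac{\sin2r}{\Pi_2}-\frac{2\sin r}{\Pi_1}\Big),\qquad\eta=e^{-32}\delta^2/18 .$$

By (B2), the term of $\dot v$ linear in $f$ cancels and the coordinates decouple:

$$\dot\theta_i=\eta\,\psi(\theta_i),\qquad\psi(t)=\tan2t-2\tan t,\qquad\dot v=\langle f^2\rangle .$$

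The Taylor coefficients of the tangent are non-negative. So $\psi(t)/t^3$ is even, at least $2$, and increasing in $|t|$ for $|t|<\pi/4$.

We have $\frac{d}{d\alpha}\theta_i^{-2}=-2\eta\,\psi(\theta_i)/\theta_i^3$. In particular $\theta_*^{-2}$ decreases at rate at least $4\eta$, and the step lasts at most $2/(\eta\delta^2)$.

For any other nonzero entry, $\theta_i^{-2}-\theta_*^{-2}$ starts positive and is non-decreasing. Thus $\theta_i^{-2}$ stays above $1-0.6^2$ times its initial value, and $|\theta_i|$ grows by a factor of at most $5/4$. Zero entries stay zero. The entries outside pair $k+1$ therefore keep a total norm of at most $\delta$, and $|\boldsymbol\theta|^2\le2(\pi/8)^2+\delta^2<\frac12$.

Finally, $\Pi_1,\Pi_2\ge e^{-16}$, so $\dot v\le9e^{32}\eta^2$. Over the step $v$ grows by at most $1$, and so $v\le3$.

*Step 3: locking.* The new pair now has weight $\ell_k\pi/8=\gamma_{k+1}$. Pass to the frame $(\mathbf a_{k+1},\ell_k/16)$, whose variables we mark with primes. There $|\boldsymbol\theta'|\le16\delta\le1$ and $D'\le256(3+\delta^2)<769$.

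Apply the locking rule until $M_{k+1}^2D'\le\delta_{k+1}^4$. By the lemma this takes a time $O(k+1)$. Since $\ell_k/16=M_{k+1}\ell_{k+1}$, this is exactly the starting condition of stage $k+1$.

During this step $|\boldsymbol\theta'|$ and $D'$ do not increase. In the frame $(\mathbf a_k,\ell_k)$ we therefore have $|\boldsymbol\theta|\le\sqrt2\,\pi/8+\delta$ and $v\le3+\delta^2$. So $D\le4$, and (B3) still applies.

*The learning curve.* Stage $k$ lasts at least $10^{-4}\,2^{2k/3}$, so the stages cover all times. It lasts at most

$$\delta^2/q+36e^{32}\delta^{-4}+O(k+1)=O(2^{2k/3}).$$

Any time $\alpha$ in stage $k$ thus satisfies $\alpha=O(2^{2k/3})$, while $e_g(\alpha)\le2^{1-k}$ by (B3). This gives $e_g\le C\alpha^{-3/2}$ and completes the proof of Theorem 3.

## Appendix C: Derivation of (4) and (5)

Write $\mathbf S_{\le k}$ for the first $k$ bits and put $x=V\mathbf S+Z$. The field $h$ is a function of $(\mathbf S_{\le k},x)$, and $(\Xi,x)$ is independent of $\mathbf S_{\le k}$. By (3) and Jensen's inequality,

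$$\dot s\le\langle|\mu|^2\rangle,\qquad\mu=\mathbb E[\Xi\mid\mathbf S_{\le k},x,y].$$

Assume $s\le1$. We first bound $\mu_0=\mathbb E[\Xi\mid x]$, which does not use the label. It is the projection on $L$ of the vector with entries $\mathbb E[S_i-V_i\cdot Z\mid x]$, $i>k$.

If all the bits other than $S_i$ are revealed as well, then $X=\lambda_iS_i+V_i\cdot Z$ is known and the conditional mean of $S_i$ is $\tanh X$. The conditional mean of $S_i-V_i\cdot Z=(1+\lambda_i)S_i-X$ is then $(1+\lambda_i)\tanh X-X$, whose modulus is at most $\lambda_i|X|+|X|^3/3$. Since $\lambda_i\le1$, we have $\langle X^2\rangle=O(\lambda_i)$ and $\langle X^6\rangle=O(\lambda_i^3)$. Jensen's inequality now gives

$$\langle|\mu_0|^2\rangle\le C\sum_{i>k}\lambda_i^3.\tag{C1}$$

We now add the label. Let $\mathcal E$ be the event that $y$ takes its less likely value given $\mathbf S_{\le k}$, with ties broken in a fixed way. Put $\hat\nu=\mathbb P(\mathcal E\mid\mathbf S_{\le k},x)$. Let $\mu_1$ and $\mu_2$ be the values of $\mu$ on and off $\mathcal E$, so that $\mu_0=\hat\nu\mu_1+(1-\hat\nu)\mu_2$. Where $\hat\nu\le\frac12$,

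$$(1-\hat\nu)|\mu_2|^2=\frac{|\mu_0-\hat\nu\mu_1|^2}{1-\hat\nu}\le4|\mu_0|^2+2\hat\nu|\mu_1|^2 .$$

Set $\mathcal E'=\mathcal E\cup\{\hat\nu>\frac12\}$. This event is determined by $(\mathbf S_{\le k},x,y)$, so

$$\langle|\mu|^2\rangle\le4\langle|\mu_0|^2\rangle+3\langle|\mu|^2\mathbf 1_{\mathcal E'}\rangle\le4\langle|\mu_0|^2\rangle+3\langle|\Xi|^2\mathbf 1_{\mathcal E'}\rangle.\tag{C2}$$

By Markov's inequality, $\mathbb P(\mathcal E'\mid\mathbf S_{\le k})\le3\nu_k$. Each coordinate $\xi$ of $\Xi$ in an orthonormal basis of $L$ is independent of $\mathbf S_{\le k}$ and sub-Gaussian with variance parameter at most $1+s\le2$. Thus $\mathbb P(\xi^2>t)\le2e^{-t/4}$, and since $\nu_k\le\frac12$,

$$\mathbb E[\xi^2\mathbf 1_{\mathcal E'}\mid\mathbf S_{\le k}]\le\int_0^\infty\min(3\nu_k,2e^{-t/4})\,dt\le30\,\nu_k\ln(1/\nu_k).$$

There are at most $K$ such coordinates. Together with (C1) and (C2), this proves (4).

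For (5) we use the tensorization argument for maximal correlation [14]. Fix $\mathbf S_{\le k}$. For $i>k$ let $Y_i=S_i/\sqrt3+Z_i'$, with independent standard Gaussians $Z_i'$. If $s\le\frac13$, then $x$ has the same joint law with $\mathbf S$ as

$$\sqrt3\,V\mathbf Y+(\mathbb 1-3VV^{\mathsf T})^{1/2}Z'',$$

where $Z''$ is another independent standard Gaussian vector. So $x$ is no more informative than $\mathbf Y$.

The variables $t_i=\mathbb E[S_i\mid\mathbf Y]=\tanh(Y_i/\sqrt3)$ are independent and centered, with $\langle t_i^2\rangle\le\frac49$. Expand $\mathbf 1_{\mathcal E}$ in products of the bits $S_i$, $i>k$. Conditioning on $\mathbf Y$ replaces each $S_i$ by $t_i$, and so

$$\mathrm{Var}\,\mathbb E[\mathbf 1_{\mathcal E}\mid\mathbf Y]\le\tfrac12\nu_k(1-\nu_k).$$

Every estimate of $\mathbf 1_{\mathcal E}$ from $x$ therefore has mean square error at least $\frac12\nu_k(1-\nu_k)\ge\nu_k/4$. For an estimate with values in $\{0,1\}$, this is its probability of error. Averaging over $\mathbf S_{\le k}$ proves (5).

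## Appendix D: The large size limit

We show that, for regular $F$ and fixed $\alpha$, the law of $(h,y)$ on a fresh input converges weakly, in probability, to the law given by (2). The limiting $h$ has a density, so the error of $\mathrm{sgn}\,h$ converges too. The argument is of a standard type; see [8] for similar coordinate estimates. In this appendix, constants may depend on $F$, $K$ and the time horizon.

In terms of $Q=UU^{\mathsf T}+\Sigma$, equation (2) reads

$$\dot U=\langle F\mathbf S^{\mathsf T}\rangle,\qquad\dot Q=\langle Fh^{\mathsf T}+hF^{\mathsf T}+FF^{\mathsf T}\rangle.\tag{D1}$$

The right-hand side is Lipschitz on bounded subsets of $\{\Sigma\ge0\}$. For the dependence on $U$ this follows from Bessel's inequality. For the dependence on $\Sigma$, the derivative of a Gaussian average with respect to its covariance is half the averaged Hessian. The right-hand side grows at most linearly, and

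$$\dot\Sigma=\langle(F+\zeta)(F+\zeta)^{\mathsf T}\rangle-\Sigma\ge-\Sigma .$$

So there is a unique global solution, and it satisfies $\Sigma\ge e^{-\alpha}\mathbb 1$.

At finite $N$, let $w_i=(J_i^a/\sqrt N)_{a\le K}$ and $Q_N=\sum_iw_iw_i^{\mathsf T}$. One example changes $w_i$ by $FS_i/N$ and $Q_N$ by $(Fh^{\mathsf T}+hF^{\mathsf T}+FF^{\mathsf T})/N$, and $\langle|h|^2\rangle=\mathrm{tr}\,Q_N$. By the inequalities of Doob and Gronwall, with probability tending to one $Q_N$ stays bounded and its martingale part is $o(1)$. By Azuma's inequality and a union bound, the martingale parts of all the $w_i$ are uniformly $o(1)$ as well.

Fix $0<\varepsilon<1$. Choose $n$ and a function $y_n$ of the first $n$ bits that differs from the label with probability at most $\varepsilon^2$, both in the limit and for all large $N$. For $i>n$ we have $|\langle F(h,y_n,\alpha)S_i\rangle|\le C|w_i|$. The drift of $w_i$ per unit time is thus at most $C(|w_i|+\varepsilon)$, and Gronwall's inequality gives

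$$\max_{i>n}|w_i|\le C\varepsilon+o(1).$$

In the drifts of $w_1,\dots,w_n$ and $Q_N$, first replace $y$ by $y_n$. Then replace $\sum_{i>n}w_iS_i$ by a Gaussian with the same covariance. By Bessel's inequality, the first change costs $O(\varepsilon)$ in norm. By Lindeberg's replacement, applied conditionally on the first $n$ bits, and Bessel's inequality again, the second costs $O(\sum_{i>n}|w_i|^3)=O(\varepsilon)+o(1)$. The constants do not depend on $n$.

Hence $U_N=(w_1,\dots,w_n,0,\dots)$ and $Q_N$ satisfy the integrated form of (D1) up to an error $O(\varepsilon)+o(1)$. This includes the columns $i>n$, for which the right-hand side of (D1) at $(U_N,Q_N)$ vanishes when $y$ is replaced by $y_n$. By Gronwall's inequality, $(U_N,Q_N)$ stays within $O(\varepsilon)+o(1)$ of the solution. The same two replacements apply to any smooth test function of $(h,y)$. Letting $N\to\infty$ and then $\varepsilon\to0$ completes the proof.
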